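# A Lifted $\ell_1$ Method for Sparse Recovery Below the Rayleigh Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether re-weighted $\ell_1$ minimization can resolve spikes that are much closer than the Rayleigh length. The signal is real and $s$-sparse on a grid of $n$ points, and the data are noiseless Fourier coefficients at frequencies at most $f$. Coordinatewise re-weighting, started at zero and with least-norm tie-breaking, misses a 2-sparse signal whenever $f<n/(2\pi)$. We then give a lifted $\ell_1$ model whose weights are products of translates of one fixed notch. A randomized algorithm for it solves weighted $\ell_1$ problems on a grid refined by a factor $O(\log n)$. From the frequencies $0,\dots,f$, it recovers any given signal exactly with high probability once $f\ge Cs^2\log^5 n$. No assumption on separation, signs or amplitudes is needed. If $f\ge Cs^2\log^6 n$, a narrower notch achieves the same from $(s\log n)^{O(1)}$ random frequencies.

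## 1. Introduction

Sparse recovery seeks the sparsest solution of an under-determined system $A\mathbf x=\mathbf b$. Rahimi, Kang and Lou [15] placed many non-convex approaches to it in the lifted $\ell_1$ (LL1) form
$$\min_{\mathbf x,\ \mathbf u\in U}\ \langle \mathbf u,|\mathbf x|\rangle+\alpha g(\mathbf u)\quad\text{s.t.}\quad A\mathbf x=\mathbf b. \tag{1.1}$$
For two types of separable $g$ and small $\alpha$, they proved that its global minimizers are sparsest solutions. They also reported good performance on coherent, over-sampled cosine matrices. Their theory leaves open whether updating the weights actually finds the sparsest solution when neighboring columns are nearly parallel.

The basic instance of this question is super-resolution from frequencies at most $f$. On a circle of length one, $\ell_1$ minimization succeeds for spikes separated by $2/f$ [4], or by $1.26/f$ [12], when $f$ is large. Separation of order $1/f$ is also assumed in the guarantee for random frequencies [17]. Positive spikes need no separation [9, 16], but spikes of opposite sign do [11].

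Better resolution has been observed numerically for non-convex penalties [14], re-weighted atomic norms [21] and block re-weighting [8]. The last two are the closest to our work, since they let an entry influence the weights of its neighbors; see also [20]. We know of no published proof that a re-weighted $\ell_1$ method recovers arbitrary signed spikes far below the Rayleigh length.

Our algorithm frees one coordinate after each linear program, as in [13]; compare [19]. It samples that coordinate in proportion to its current cost, as in $k$-means++ [1]. It then multiplies all the weights by a notch centered there. We prove three results.

- Coordinatewise re-weighting needs $f\ge n/(2\pi)$ even for $s=2$, given a zero start and least-norm tie-breaking (Theorem 2.2).
- For notched weights, every weighted $\ell_1$ minimizer spends a fraction $c/\log n$ of its cost near the spikes not yet freed (Theorem 2.6). This holds for complete low-pass data, as long as $f$ is large compared with $s^2\log^2 n$ and with the total degree of the notches. The neighborhoods shrink as notches accumulate.
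- With high probability, the algorithm recovers any given $s$-sparse signal from the lowest $O(s^2\log^5n)$ frequencies (Theorem 3.2). It also recovers it from $(s\log n)^{O(1)}$ random frequencies in any band with $Cs^2\log^6n\le f<n/2$ (Theorem 3.6).

The required bandwidth thus drops from linear to polylogarithmic in $n$. The positive results concern noiseless on-grid signals and exactly solved linear programs on a grid refined by $O(\log n)$. The constants are large and have not been optimized.

For consecutive frequencies, Prony's method needs only $O(s)$ samples, and we do not improve that count. Our point is that a weight rule which sees only one weighted sample of each iterate overcomes the Rayleigh limit. The rule also works for random frequencies, where Prony's recurrence is unavailable. In that setting the matrix completion bounds of [7] depend on the conditioning of the spikes, while the gap-free algorithm of [6] designs its own samples.

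Section 2 introduces the model and proves the localization property. Section 3 analyzes the algorithm, and Section 4 concludes.

## 2. The Notched Lifted $\ell_1$ Framework

### 2.1. Definitions and Notations

Let $1\le f<n/2$ be integers, $J=\lceil\log_2n\rceil$ and $N=140Jn$. Let $\mathcal G\subset\mathcal G'$ be the $n$-th and $N$-th roots of unity on the unit circle $\mathbb T$. Vectors are indexed by $\mathcal G'$. The ground truth $\mathbf x^*$ is real, with support $S\subset\mathcal G$ and $|S|\le s$. We write
$$\hat x(l)=\sum_\zeta x_\zeta\zeta^l,\qquad \langle\mathbf x,p\rangle=\sum_\zeta x_\zeta\,p(\zeta).$$
Given $\Omega\subset\{0,\dots,f\}$, the vector $A\mathbf x$ lists the real and imaginary parts of $\hat x(l)$ for $l\in\Omega$, and $\mathbf b=A\mathbf x^*$. We call $\Omega$ *complete* if it equals $\{0,\dots,f\}$.

The row space of $A$ consists of the real trigonometric polynomials with frequencies in $\Omega$. For $\mathbf u\ge\mathbf 0$, linear programming duality gives
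$$\min_{A\mathbf x=\mathbf b}\langle\mathbf u,|\mathbf x|\rangle=\max\{\langle\mathbf x^*,p\rangle:\ p\text{ in the row space},\ |p|\le\mathbf u\text{ on }\mathcal G'\}. \tag{2.1}$$
We also use the *Vandermonde property*: if $\mathbf x$ has at most $f+1$ nonzero entries and $\hat x(0)=\dots=\hat x(f)=0$, then $\mathbf x=\mathbf 0$.

Put $I(\xi,\rho)=\{\zeta\in\mathbb T:|\zeta-\xi|\le\rho\}$. Distinct points of $\mathcal G$ are at least $4/n$ apart. For $\zeta,\xi\in\mathbb T$ and $r\ge0$,
$$|\zeta-r\xi|^2=(1-r)^2+r|\zeta-\xi|^2. \tag{2.2}$$
Integrals and function norms are taken over $\mathbb T$ with normalized arc length. The Hardy space $H^2$ consists of the $L^2$ functions with no negative frequencies, and $P_+$ is the orthogonal projection onto it. The letter $C$ denotes absolute constants.

**Definition 2.1.** Let $r_j=1-2^{-j}$. Take integers $0\le j_0<J$ and $M\ge1$ such that $R=r_{j_0}$ satisfies $R^M\le1/2$. Put $D(\zeta)=1+R\zeta+\dots+(R\zeta)^{M-1}$. A *notch* is a polynomial
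$$q(\zeta)=c\prod_{r\in\{r_{j_0},\dots,r_J,1\}}\big[(1-r\zeta)D(\zeta)\big],\qquad c>0.$$
The *basic notch* has $j_0=0$ and $M=1$, and is normalized as
$$q(\zeta)=\frac{1-\zeta}{2}\prod_{j=1}^J\frac{1-r_j\zeta}{1+r_j}.$$
The *notched LL1 model* is (1.1) with
$$u^T(\zeta)=\prod_{t\in T}|q(\bar t\zeta)|,\qquad U=\{\mathbf u^T:T\subset\mathcal G\},\qquad g(\mathbf u^T)=|T|.$$

The weight $u^T$ vanishes exactly on $T$, so $g$ counts the zero weights. The coordinates are coupled only through $U$.

### 2.2. Connections to Sparsity Promoting Models

Replacing $|q|$ by the indicator of $\{\zeta\ne1\}$ gives the binary weights of the capped $\ell_1$ penalty. More generally, let $g$ be separable with identical summands and let $U$ be a product of identical intervals. Minimizing (1.1) over $\mathbf u$, with the same choice at ties in every coordinate, then gives $u_\zeta=\phi(|x_\zeta|)$ with $\phi$ non-increasing.

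The next theorem therefore covers the DCA homotopy of [15] for symmetric lifts of Type B or C, with any schedule for $\alpha$. Its first step is the known obstruction for $\ell_1$ minimization [11].

**Theorem 2.2.** *Let $f<n/(2\pi)$, let $\Omega$ be arbitrary, and let $\mathbf x^*$ have entries $1$ and $-1$ at two adjacent points of $\mathcal G$ and no others. Let $\phi_k:[0,\infty)\to[0,\infty)$ be non-increasing with $\phi_k(0)>0$, possibly chosen adaptively. Starting from $\mathbf x^0=\mathbf 0$, let $\mathbf x^{k+1}$ be the solution of least Euclidean norm of*
$$\min_{A\mathbf x=\mathbf b}\ \sum_\zeta\phi_k(|x^k_\zeta|)\,|x_\zeta|.$$
*Then every $\mathbf x^k$ vanishes on $S$. The same holds with $\mathcal G'$ replaced by $\mathcal G$ or any uniform refinement of it.*

*Proof.* Measure the angle $\theta$ from the midpoint of the spikes, so that they lie at $\pm\pi/n$. The map $x_\theta\mapsto-x_{-\theta}$ fixes $\mathbf x^*$ and preserves the row space. Hence it preserves the feasible set.

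Suppose that $\mathbf x^k$ is odd and vanishes on $S$. The weights are then even, and they attain their maximum $\bar u=\phi_k(0)$ on $S$. The solution set is convex and invariant under the above map, so its least-norm element $\mathbf x^{k+1}$ is odd. By averaging, there is also an odd dual solution $p$.

Bernstein's inequality $\|p'\|_\infty\le f\|p\|_\infty$ gives $\|p\|_\infty\le\bar u+(\pi f/n)\|p\|_\infty$, so $\|p\|_\infty\le2\bar u$. Since $p(0)=0$, we get $|p(\pm\pi/n)|\le2\pi f\bar u/n<\bar u$. Complementary slackness forces $\mathbf x^{k+1}$ to vanish on $S$. ∎

### 2.3. Properties of the Notched Weights

Set
$$\varepsilon=\frac1{2048\,sJ},\qquad L=\frac{72J}{\varepsilon}=147456\,sJ^2.$$
In this subsection we fix a notch and a set $T\subset\mathcal G$ such that $S'=S\setminus T$ is nonempty and
$$|T|\deg q\le f,\qquad 2^{-j_0}f\ge Ls. \tag{2.3}$$

**Definition 2.3.** For $\xi\in S'$, a level $j\in\{j_0,\dots,J\}$ is *resolved* if $j=j_0$ or
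$$|T\cap I(\xi,2^{-j})|\ge L\,|S\cap I(\xi,2^{-j})|.$$
We put $\rho_\xi=2^{-j}$ for the largest resolved level $j$.

Level $J$ is never resolved, because $I(\xi,2^{-J})\cap\mathcal G=\{\xi\}$. Hence $\rho_\xi>1/n$. Define
$$h_\xi=\varepsilon\rho_\xi,\qquad a_\xi=(1-h_\xi)\xi,\qquad E(\zeta)=\sum_{\xi\in S'}\frac{h_\xi}{|\zeta-a_\xi|},\qquad \omega=\min(1,E).$$
Since $Ls<n/2$, we have $\varepsilon>144s/n$. Together with (2.2), this gives, for $\zeta\in\mathbb T$,
$$h_\xi\ge\frac{144s}{n^2},\qquad \omega(\zeta)\ge\frac2{n^2},\qquad |\zeta-a_\xi|\ge\max\Big(h_\xi,\frac{|\zeta-\xi|}2\Big). \tag{2.4}$$

Factor $\prod_{t\in T}q(\bar t\zeta)=w_T(\zeta)w(\zeta)$, where $w_T=\prod_{t\in T}(1-\bar t\zeta)$. The polynomial $w$ has no zeros in the closed unit disk. With $d=2f-|T|$, let
$$\mathcal K=\{P/w:\ P\in\mathbb C[\zeta],\ \deg P\le d\},\qquad \Theta(\zeta)=\frac{\zeta^{d+1}\,\overline{w(1/\bar\zeta)}}{w(\zeta)}.$$
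By (2.3), $d-\deg w\ge f$. Thus $1\in\mathcal K$, and $\Theta$ is a Blaschke product of degree $d+1$ that is divisible by $\zeta^f$. Its zeros include $r_jt$ for all $t\in T$ and $j_0<j\le J$. Finally, let
$$\beta_\xi(\zeta)=\frac{|a_\xi|-\bar\xi\zeta}{1-\bar a_\xi\zeta},\qquad \delta_\xi=\prod_{\xi'\in S'\setminus\{\xi\}}|\beta_{\xi'}(a_\xi)|.$$
Here $\beta_\xi$ is the Blaschke factor with zero $a_\xi$.

**Lemma 2.4.** *The following hold.*

1. *$\mathcal K$ is the orthogonal complement of $\Theta H^2$ in $H^2$.*
2. *If $\varphi\in\mathcal K$ and $|\varphi|\le1$ on $\mathcal G'\setminus T$, then $\|\varphi\|_\infty\le2$.*
3. *$|\Theta(a_\xi)|\le n^{-3}\delta_\xi$ for every $\xi\in S'$.*

*Proof.* (1) On $\mathbb T$ we have $\bar w\,\bar\Theta\varphi=\zeta^{-d-1}w\varphi$. Multiplication by $\bar w$ or $1/\bar w$ preserves the functions with only negative frequencies. So, for $\varphi\in H^2$, the function $\bar\Theta\varphi$ has only negative frequencies exactly when $w\varphi$ is a polynomial of degree at most $d$.

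(2) We recall the rational Bernstein inequality [3] with its kernel proof, as in [2]. For $|a|<1$, the reproducing kernel of $\mathcal K$ is $k_a=(1-\overline{\Theta(a)}\Theta)/(1-\bar a\zeta)$. The function $\zeta k_a^2$ differs from $\zeta/(1-\bar a\zeta)^2$ by an element of $\Theta H^2$. Hence $\varphi'(a)=\int\varphi\,\overline{\zeta k_a^2}$, and
$$|\varphi'(a)|\le\|\varphi\|_\infty\|k_a\|_2^2=\|\varphi\|_\infty\frac{1-|\Theta(a)|^2}{1-|a|^2}.$$
Letting $a$ tend radially to $\mathbb T$ gives $\|\varphi'\|_\infty\le\|\Theta'\|_\infty\|\varphi\|_\infty$.

On $\mathbb T$, $|\Theta'(\zeta)|$ is the sum of $(1-|z|^2)/|\zeta-z|^2$ over the zeros $z$ of $\Theta$. The Fourier series of the Poisson kernel shows that
$$\sum_{t^\ell=1}\frac{1-r^2}{|\zeta-rt|^2}\le\ell\,\frac{1+r^\ell}{1-r^\ell}.$$
As $r_j^n\le e^{-1/2}$, the zeros $r_jt$ contribute at most $5n$ for each $j\ge1$. If $M\ge2$, each copy of $D$ supplies $M-1$ zeros, which contribute at most $3M\le6(M-1)$. Each zero at the origin contributes $1$. Since $d+1\le n$, we obtain $\|\Theta'\|_\infty\le5nJ+6n\le11nJ$.

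Every point of $\mathbb T$ is within arc length $2\pi/N$ of $\mathcal G'\setminus T$. Therefore $\|\varphi\|_\infty\le1+(22\pi/140)\|\varphi\|_\infty$, and $22\pi/140<1/2$.

(3) Write $a=a_\xi$, $h=h_\xi$, $\rho=\rho_\xi=2^{-j}$ and $s_\xi=|S\cap I(\xi,\rho)|\ge1$. We use the identity
$$1-\Big|\frac{a-z}{1-\bar za}\Big|^2=\frac{(1-|z|^2)(1-|a|^2)}{|1-\bar za|^2}. \tag{2.5}$$
If $j=j_0$, then $|\Theta(a)|\le(1-h)^f\le e^{-\varepsilon Ls}$ by (2.3). Otherwise $\Theta$ has at least $Ls_\xi$ zeros $z=r_jt$ with $|t-\xi|\le\rho$. For each of them $|1-\bar za|\le3\rho$, so (2.5) is at least $\varepsilon/9$. In both cases
$$|\Theta(a)|\le e^{-\varepsilon Ls_\xi/18}=e^{-4Js_\xi}\le n^{-4s_\xi}.$$

Now take $z=a_{\xi'}$ and $\Delta=|\xi-\xi'|$. By (2.2), $|1-\bar za|^2\ge h_{\xi'}^2+\Delta^2/4\ge h_{\xi'}\Delta$, so (2.5) is at most $4h/\Delta$. For $\Delta>\rho$ this is at most $4\varepsilon\le1/(2s)$. The corresponding factors of $\delta_\xi$ therefore have product at least $1/2$. There are at most $s_\xi-1$ other factors, and each is at least $|a-z|/2\ge\Delta/4\ge1/n$. Hence $\delta_\xi\ge n^{-s_\xi}$, which proves (3). ∎

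The next lemma cuts a function off away from the spikes while keeping it in $\mathcal K$. Its values at the spikes are preserved exactly, so cancellation between close spikes causes no loss.

**Lemma 2.5 (Local interpolation).** *For every $\varphi\in\mathcal K$ there is $\psi\in\mathcal K$ with $\psi=\varphi$ on $S'$ and $|\psi|\le16J\|\varphi\|_\infty\,\omega$ on $\mathbb T$.*

*Proof.* Assume $\|\varphi\|_\infty\le1$.

*Step 1: multiplying by a Blaschke product.* Let $\beta$ be the product of the $\beta_\xi$ over any subset of $S'$, and put $\gamma=P_+(\beta\bar\Theta\varphi)$. This is a rational function with no poles in the closed disk. By Lemma 2.4(1),
$$\beta\varphi-\Theta\gamma\in\mathcal K. \tag{2.6}$$
Since $P_+(\bar\Theta\varphi)=0$, Cauchy's formula gives
$$\gamma(\zeta)=\int\frac{\beta(\sigma)-\beta(\zeta)}{1-\bar\sigma\zeta}\,\overline{\Theta(\sigma)}\,\varphi(\sigma)\,d\sigma.$$
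This holds in the open disk, and on $\mathbb T$ by continuity. For $\zeta,\sigma\in\mathbb T$, telescoping the product yields
$$\frac{|\beta(\sigma)-\beta(\zeta)|}{|\sigma-\zeta|}\le\sum_{\xi\in S'}\frac{2h_\xi}{|\zeta-a_\xi|\,|\sigma-a_\xi|}. \tag{2.7}$$
By (2.4) and $|\beta|=1$, the left side is also at most $\min(n^2/72,\ 2/|\sigma-\zeta|)$. For $72/n^2\le h\le1$ we have
$$\int\frac{d\sigma}{\max(h,|\sigma-1|/2)}\le\int_0^1\frac{dy}{\max(h,y)}=1+\ln\frac1h\le2J.$$
Integrating the two bounds on the difference quotient gives
$$|\gamma|\le\min(2J,\,4JE)\quad\text{on }\mathbb T. \tag{2.8}$$
By the maximum principle, $|\gamma|\le2J$ in the disk.

*Step 2: approximate interpolation at the points $a_\xi$.* From now on let $\beta=\prod_{\xi\in S'}\beta_\xi$. By (2.6), the function
$$\varphi_1=(1-\beta)\varphi+\Theta\gamma$$
lies in $\mathcal K$. From $1-\beta_\xi=h_\xi(1+\bar\xi\zeta)/(1-\bar a_\xi\zeta)$ we get $|1-\beta|\le2\omega$. Hence $|\varphi_1|\le6J\omega$ on $\mathbb T$ by (2.8). Since $\beta(a_\xi)=0$, Lemma 2.4(3) gives
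$$|\varphi(a_\xi)-\varphi_1(a_\xi)|\le2Jn^{-3}\delta_\xi.$$

*Step 3: exact interpolation at the points $a_\xi$.* Apply Step 1 to the constant function $1$ and the product $\beta/\beta_\xi$. This gives $\lambda_\xi=\beta/\beta_\xi-\Theta\gamma_\xi\in\mathcal K$ with $|\gamma_\xi|\le2J$ in the closed disk. In particular $\|\lambda_\xi\|_\infty\le3J$. Consider the linear system
$$\sum_{\xi'\in S'}c_{\xi'}\lambda_{\xi'}(a_\xi)=\varphi(a_\xi)-\varphi_1(a_\xi),\qquad\xi\in S'.$$
Divide row $\xi$ by $(\beta/\beta_\xi)(a_\xi)$, which has modulus $\delta_\xi$. The matrix becomes the identity plus a matrix with entries of modulus at most $2Jn^{-3}$. The right side obeys the same bound.

As $2sJn^{-3}\le1/2$, there is a solution with $|c_\xi|\le4Jn^{-3}$. The function $\varphi_2=\sum_\xi c_\xi\lambda_\xi\in\mathcal K$ satisfies $\|\varphi_2\|_\infty\le12sJ^2n^{-3}\le n^{-2}$.

*Step 4: moving the zeros to the circle.* Put
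$$\chi=\prod_{\xi\in S'}\frac{\zeta-\xi}{\zeta-a_\xi},\qquad \psi=\varphi-\chi\,(\varphi-\varphi_1-\varphi_2).$$
The polynomial $w(\varphi-\varphi_1-\varphi_2)$ vanishes at the distinct points $a_\xi$. Multiplying it by $\chi$ gives another polynomial of degree at most $d$, so $\psi\in\mathcal K$. Also $\psi=\varphi$ on $S'$.

By (2.2), every sub-product of $\chi$ has modulus at most $(1-\varepsilon)^{-s/2}\le2$ on $\mathbb T$. Telescoping gives $|1-\chi|\le\min(3,2E)\le3\omega$. Using (2.4),
$$|\psi|\le|1-\chi|+2|\varphi_1|+2|\varphi_2|\le3\omega+12J\omega+\omega\le16J\omega.\qquad∎$$

**Theorem 2.6 (Localization).** *Assume (2.3). Let $\mathbf x$ be any minimizer of (2.1) for $\mathbf u=\mathbf u^T$, with value $V>0$. There is a complex trigonometric polynomial $\tilde p$ of degree at most $f$ such that*
$$\langle\mathbf x^*,\tilde p\rangle=V,\qquad|\tilde p|\le32J\,\omega\,u^T\quad\text{on }\mathbb T. \tag{2.9}$$
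*Suppose that $|\langle\mathbf x-\mathbf x^*,\tilde p\rangle|\le V/4$, which always holds when $\Omega$ is complete. Then the set $\mathcal N=\bigcup_{\xi\in S'}I(\xi,\rho_\xi/8)$ satisfies*
$$\sum_{\zeta\in\mathcal N\cap\mathcal G'}u^T(\zeta)|x_\zeta|\ge\frac V{64J}. \tag{2.10}$$

*Proof.* The set $S'$ is nonempty because $V>0$. Let $p$ solve the dual problem in (2.1). It vanishes on $T$, so $\zeta^fp=w_Tw\varphi$ for some $\varphi\in\mathcal K$. Dual feasibility gives $|\varphi|\le1$ on $\mathcal G'\setminus T$, and hence $\|\varphi\|_\infty\le2$ by Lemma 2.4(2).

Take $\psi$ from Lemma 2.5 and set $\tilde p=\zeta^{-f}w_Tw\psi$. This polynomial agrees with $p$ on $S'$, and both vanish on $T$. This proves (2.9). If $\Omega$ is complete, the real vector $\mathbf x-\mathbf x^*$ annihilates all frequencies $-f,\dots,f$, so $\langle\mathbf x-\mathbf x^*,\tilde p\rangle=0$.

Outside $\mathcal N$, (2.4) gives $E\le16s\varepsilon=1/(128J)$, so $|\tilde p|\le u^T/4$ there. Therefore
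$$\frac{3V}4\le|\langle\mathbf x,\tilde p\rangle|\le\frac V4+32J\sum_{\zeta\in\mathcal N\cap\mathcal G'}u^T(\zeta)|x_\zeta|.\qquad∎$$

### 2.4. Exact Recovery Analysis

The notched model has the exactness property that [15] established for separable lifts.

**Proposition 2.7.** *Let $\Omega$ be complete and $2s\le f+1$. For all small enough $\alpha>0$, the pair $(\mathbf x^*,\mathbf u^S)$ is the unique minimizer of the notched LL1 model.*

*Proof.* This pair has value $\alpha|S|$, so sets with $|T|>|S|$ are not optimal. If $|T|\le|S|$, the Vandermonde property shows that a feasible vector supported on $T$ must equal $\mathbf x^*$. Hence (2.1) has positive value for each such $T\ne S$, and $\mathbf x^*$ is its only minimizer for $T=S$. It suffices to take $\alpha s$ below the least of these finitely many positive values. ∎

## 3. The Algorithm and Convergence Analysis

### 3.1. The Proposed Algorithm

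> **Algorithm 1 (Notched re-weighting).** Start with $T=\emptyset$ and repeat:
>
> 1. Find any minimizer $\mathbf x$ of $\langle\mathbf u^T,|\mathbf x|\rangle$ subject to $A\mathbf x=\mathbf b$. Let $V$ be the minimum.
> 2. If $V=0$, return $\mathbf x$.
> 3. Draw $\zeta\in\mathcal G'$ with probability $u^T(\zeta)|x_\zeta|/V$.
> 4. Add to $T$ a point of $\mathcal G\setminus T$ nearest to $\zeta$.

The $\mathbf x$-update is the usual one for (1.1). The $\mathbf u$-update is a sampling step, not an exact minimization, and the growth of $|T|$ takes the place of decreasing $\alpha$. With the basic notch the algorithm does not need to know $s$, and $V$ is non-increasing because $|q|\le1$ on $\mathbb T$.

### 3.2. Convergence Analysis for Complete Data

Consider sets $T_0\subset T_1\subset\cdots\subset\mathcal G$. Call step $k$ *productive* if $T_{k+1}\setminus T_k$ contains a point within $\rho_\xi/4$ of some $\xi\in S\setminus T_k$, where $\rho_\xi$ is computed from $T_k$.

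A step of Algorithm 1 is productive whenever the drawn point lies in $\mathcal N$. Indeed, suppose $|\zeta-\xi|\le\rho_\xi/8$. Since $\xi$ is a candidate in line 4, the chosen point $t$ satisfies $|t-\xi|\le2|\zeta-\xi|\le\rho_\xi/4$.

**Lemma 3.1.** *At most $18LsJ\le2^{22}s^2J^3$ steps are productive.*

*Proof.* For each $j\in\{1,\dots,J\}$, divide $\mathbb T$ into $2^{j+4}$ equal arcs, and write $\rho=2^{-j}$. Each arc $\Gamma$ has length less than $\rho/2$. Let $\Gamma^*$ be the set of points of $\mathbb T$ within distance $2\rho$ of $\Gamma$. Any set $I(\xi,2\rho)$ has length at most $2\pi\rho$. Hence each point belongs to at most $18$ of the sets $\Gamma^*$ at level $j$.

Consider a productive step with new point $t$ and spike $\xi$. Choose $j\le J$ with $\rho=2^{-j}=\rho_\xi/2$, and charge the step to the arc $\Gamma\ni t$ of level $j$. Then $\Gamma\subset I(\xi,\rho)\subset\Gamma^*$. Level $j$ is not resolved for $\xi$, so
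$$|T_k\cap\Gamma|<L\,|S\cap\Gamma^*|.$$
The step increases the left side. Thus $\Gamma$ is charged at most $L|S\cap\Gamma^*|$ times. Summing over arcs and levels gives the bound. ∎

From now on, put $B=2^{30}s^2J^4$.

**Theorem 3.2 (Recovery without separation).** *Let $\Omega$ be complete and $2^{31}s^2J^5\le f<n/2$. Let $\mathbf x^*$ be any real $s$-sparse vector supported on $\mathcal G$. With probability at least $1-e^{-s^2J^3}$, Algorithm 1 with the basic notch returns $\mathbf x^*$ after at most $B$ linear programs.*

*Proof.* Here $\deg q=J+1$ and $j_0=0$, so (2.3) holds whenever $|T|\le B$. For $1\le k\le B$, let $X_k=1$ if iteration $k$ is productive or the algorithm has stopped by iteration $k$. Let $X_k=0$ otherwise.

By Theorem 2.6, $X_k=1$ with conditional probability at least $1/(64J)$ given the past. So $\sum_kX_k$ stochastically dominates a binomial variable with mean $2^{24}s^2J^3$. If the algorithm does not stop within $B$ iterations, Lemma 3.1 bounds this sum by a quarter of that mean. By Chernoff's inequality, this has probability at most $e^{-s^2J^3}$.

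If the algorithm stops within $B$ iterations, its output is feasible and supported on $T$. Since $|T|+s\le f+1$, the Vandermonde property shows that the output is $\mathbf x^*$. ∎

**Corollary 3.3.** *Order $\mathcal G'$ by angle. Replace the draw in line 3 by the quantiles of its distribution at levels $i/(128sJ)$, $1\le i\le128sJ$. For each quantile, add to $T$ a nearest point of $\mathcal G\setminus T$, all simultaneously. If $\Omega$ is complete and $2^{30}s^3J^5\le f<n/2$, this deterministic algorithm with the basic notch recovers every real $s$-sparse vector on $\mathcal G$. It uses at most $2^{22}s^2J^3+1$ linear programs.*

*Proof.* In each of these linear programs $|T|\le2^{29}s^3J^4$, so (2.3) holds. The set $\mathcal N\cap\mathcal G'$ is a union of at most $2s$ blocks of consecutive points. By (2.10), one block has probability at least $1/(128sJ)$ and therefore contains a quantile. Every iteration before the stop is thus productive. Lemma 3.1 and the Vandermonde property finish the proof. ∎

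**Remark 3.4.** Random selection alone does not give Theorem 3.2. Suppose $|q|$ is replaced by the indicator of $\{\zeta\neq1\}$ and $f\le n/20$. As in Theorem 2.2, a dual solution satisfies $|p'|\le2f$. It vanishes on $T$ and has modulus $1$ at the drawn point, so that point is at angular distance at least $10/n$ from $T$. Rounding moves it by at most $\pi/n$. Hence $T$ never contains two adjacent points of $\mathcal G$, and no signal with adjacent spikes is ever returned.

### 3.3. Convergence Analysis for Random Frequencies

Now let $\Omega$ consist of $m$ independent uniform draws from $\{0,\dots,f\}$. Write
$$\|\mathbf y\|_*^2=\frac1{f+1}\sum_{l=0}^f|\hat y(l)|^2.$$
We need a sampling inequality for sparse exponential sums, of the kind used in [6]. It is proved in the Supplement.

**Lemma 3.5.** *If $m\ge C\kappa^3J^2$, then with probability at least $1-1/n$, every $\kappa$-sparse $\mathbf y\in\mathbb C^{\mathcal G'}$ satisfies $\|\mathbf y\|_*\le2\max_{l\in\Omega}|\hat y(l)|$.*

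Put $\Lambda=2JB$ and assume $f\ge8J\Lambda=2^{34}s^2J^6$. The *narrow notch* is defined by
$$M=\lfloor f/\Lambda\rfloor,\qquad \frac{2J}M\le H:=2^{-j_0}<\frac{4J}M,\qquad c=\prod_{r\in\{r_{j_0},\dots,r_J,1\}}\sqrt{R/r}.$$
These choices give $1\le j_0<J$ and $R^M\le n^{-2}$. They also give
$$B\deg q\le\Lambda M\le f,\qquad Ls\le fH\le8J\Lambda.$$
In particular, (2.3) holds whenever $|T|\le B$.

**Theorem 3.6.** *Let $2^{34}s^2J^6\le f<n/2$ and $m\ge Cs^{15}J^{40}$. With probability at least $1-1/n$ over $\Omega$, the following holds for every real $s$-sparse $\mathbf x^*$ supported on $\mathcal G$. Algorithm 1 with the narrow notch returns $\mathbf x^*$ after at most $B$ linear programs, with probability at least $1-e^{-s^2J^3}$ over its own draws.*

*Proof.* Fix $\Omega$ satisfying Lemma 3.5 with $\kappa=\lceil C\Lambda^{5/2}\rceil$, which the bound on $m$ allows. Consider an iteration with $|T|\le B$ and $V>0$, and put $\mathbf v=\mathbf x-\mathbf x^*$. We show that $|\langle\mathbf v,\tilde p\rangle|\le V/4$ for the polynomial $\tilde p$ of Theorem 2.6.

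*Size of the weights.* By (2.2), $u^T(\zeta)^2$ is a product of at most $\Lambda$ factors of the form
$$\frac{(1-r)^2/r+|\zeta-t|^2}{H^2/R+|\zeta-t|^2}\;\big|1-(R\bar t\zeta)^M\big|^2,\qquad R\le r\le1.$$
Let $\Delta$ be the distance from $\zeta\notin T$ to $T$, with $\Delta=\infty$ if $T$ is empty. Then
$$\tfrac12(1+2H^2/\Delta^2)^{-\Lambda/2}\le u^T(\zeta)\le2.$$
Thus $u^T\ge1/6$ where $\Delta\ge\sqrt\Lambda H$, and $u^T\ge N^{-\Lambda}/2$ on $\mathcal G'\setminus T$.

*Size of the test polynomial.* We have $\int|\zeta-a_\xi|^{-2}\le1/h_\xi$ and $h_\xi\le\varepsilon H$. So (2.9) gives $\|\tilde p\|_2\le64Js\sqrt{\varepsilon H}=\sqrt{2sJH}$. By Parseval's identity and Cauchy–Schwarz,
$$|\langle\mathbf v,\tilde p\rangle|\le\sqrt{8sJfH}\,\|\mathbf v\|_*\le\Lambda\|\mathbf v\|_*. \tag{3.1}$$

*A sparse approximation of $\mathbf v$.* The vector $\mathbf x^*$ and the restriction of $\mathbf x$ to $T$ have at most $s+B$ nonzero entries in total. We keep these unchanged. We split the rest of $\mathbf x$ into a far part, where $\Delta\ge\sqrt\Lambda H$, and a near part.

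The far part has $\ell_1$ norm at most $6V$. Following Maurey's empirical method, sample $O(J\Lambda^2)$ of its entries in proportion to their magnitudes and form the unbiased average. Apply Hoeffding's inequality and a union bound over $l=0,\dots,f$. Some outcome then matches all these Fourier coefficients to within $V/(24\Lambda)$.

The near part has $\ell_1$ norm at most $2N^\Lambda V$. Assign each of its entries to a nearest $t\in T$, and let $\theta$ be its angle from $t$. Then $|l\theta|\le Y:=16J\Lambda^{3/2}$ for $0\le l\le f$. Put $\ell=\lceil e^2Y\rceil$.

Replace each group by a vector on the same points with the same moments of $1,\theta,\dots,\theta^{\ell-1}$. A basic solution of the corresponding $\ell_1$ problem does this with at most $\ell$ nonzero entries and no larger $\ell_1$ norm. By Taylor's theorem, each Fourier coefficient of the near part changes by at most
$$4N^\Lambda V\,\frac{Y^\ell}{\ell!}\le4N^\Lambda Ve^{-\ell}\le\frac V{24\Lambda}.$$
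The last inequality uses $N\le n^2\le e^{2J}$.

Altogether we obtain a vector $\mathbf y$ with at most $s+B+O(J\Lambda^2)+B\ell\le\kappa$ nonzero entries. It satisfies $|\hat y(l)-\hat v(l)|\le V/(12\Lambda)$ for $0\le l\le f$. Since $\hat v$ vanishes on $\Omega$, Lemma 3.5 gives
$$\|\mathbf v\|_*\le\frac V{12\Lambda}+2\max_{l\in\Omega}|\hat y(l)|\le\frac V{4\Lambda}.$$
With (3.1), this verifies the hypothesis of Theorem 2.6.

The stopping time is now bounded exactly as in Theorem 3.2. At the stop, $\mathbf v$ is $(B+s)$-sparse and $\hat v$ vanishes on $\Omega$. Lemma 3.5 gives $\|\mathbf v\|_*=0$, and the Vandermonde property gives $\mathbf v=\mathbf 0$. ∎

**Remark 3.7.** Over-sampled cosine data have the form $\sum_{j=1}^{n_0}x_j\cos(2\pi w_ij/F)$, with $w_i$ uniform on $[0,1]$. Suppose instead that $w_i$ is uniform on $\{0,1/f,\dots,1\}$, that $F>2$, and that $n=fF$ is an integer exceeding $2n_0$. The data are then Fourier coefficients of the even vector with entries $x_j/2$ at the $n$-th roots of unity of index $\pm j$. Theorem 3.6 applies to this vector with sparsity $2s$. The number of rows it requires grows only polylogarithmically in the over-sampling factor $F$.

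## 4. Concluding Remarks

For noiseless low-pass data, coordinatewise re-weighting as in Theorem 2.2 needs bandwidth proportional to $n$. Coupling the weights through a fixed notch reduces this to $O(s^2\log^5n)$, with linear programs on a logarithmically refined grid. A narrower notch handles random frequencies.

Several questions remain. We do not know whether $s^2$ can be lowered to $s$, or whether the grid refinement can be removed, and the exponents in Theorem 3.6 are crude. Recovery below the Rayleigh length is inherently ill-conditioned [10], and we make no claim about noise or floating-point arithmetic. Our analysis also does not cover the ADMM iteration of [15] or the log-determinant re-weighting of [21].

## Supplement

*Proof of Lemma 3.5.* We first show that every $\kappa$-sparse $\mathbf y$ satisfies
$$|\hat y(l)|^2\le128\kappa^2J\,\|\mathbf y\|_*^2,\qquad0\le l\le f. \tag{S.1}$$
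This is immediate if $f<32\kappa^2J$. Otherwise put $M'=\lfloor f/(2\kappa)\rfloor$ and $H'=2J/M'$, so that $1/n\le H'\le8\kappa J/f\le1/(4\kappa)$. With $R'=1-H'$, define
$$P(\zeta)=\prod_{\sigma\in\operatorname{supp}\mathbf y}(1-\bar\sigma\zeta)\,\frac{1-(R'\bar\sigma\zeta)^{M'}}{1-R'\bar\sigma\zeta}=\sum_iP_i\zeta^i.$$
This polynomial has degree at most $f/2$, has $P_0=1$, and vanishes on the support of $\mathbf y$. By (2.2) and $(R')^{M'}\le n^{-2}$, each factor has squared modulus at most $(1+n^{-2})^2/R'\le e^{4H'}$ on $\mathbb T$. Hence
$$\sum_{i\ge1}|P_i|^2\le e^{4\kappa H'}-1\le8\kappa H'\le\frac{64\kappa^2J}f.$$
For $l\le f/2$, the identity $\hat y(l)=-\sum_{i\ge1}P_i\,\hat y(l+i)$ and Cauchy–Schwarz give (S.1). The sequence $l\mapsto\hat y(f-l)$ is an exponential sum of the same form, which covers $l>f/2$.

Now fix a support of size $\min(\kappa,N)$. Take a basis of the corresponding sequences $\hat y$ that is orthonormal for $\|\cdot\|_*$. By (S.1), its evaluation vectors have squared length at most $128\kappa^2J$. Their second moment at a uniform $l$ is the identity.

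We use the matrix Chernoff inequality [18]. Suppose that independent positive semidefinite matrices have dimension at most $\kappa$, norm at most $W$, and expectations summing to $mI$. Then their sum has an eigenvalue at most $m/4$ with probability at most $\kappa e^{-9m/(32W)}$.

Take $W=128\kappa^2J$ and a union bound over at most $N^\kappa$ supports. For $m\ge C\kappa^3J^2$, the total failure probability is at most $1/n$. Outside this event, the sample mean of $|\hat y(l)|^2$ is at least $\|\mathbf y\|_*^2/4$ for every $\kappa$-sparse $\mathbf y$. ∎
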